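# ACCELERATED METHODS FOR CONVEX FUNCTIONS THAT ARE SMOOTH ON AVERAGE ALONG LINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backtracking version of FISTA due to Scheinberg, Goldfarb and Bai has an error bound in which the Lipschitz constant of the gradient is replaced by an average over the iterates. We ask whether it can be replaced by an average over space, which depends only on the problem. Let $\bar L_p$ be the largest $p$-th power mean of the local Lipschitz constant along a feasible line segment, normalized by the diameter $D$ of the feasible set, and let $\kappa_p=\bar L_pD^2/\epsilon$. For methods that evaluate gradients the answer is negative for every finite $p$: even with randomization they need $\kappa_p^{1/2+1/(8p+8)}$ evaluations, up to logarithms. The answer becomes positive, already for $p=1$, if each tangent plane is replaced by an average of tangent planes along a segment. We give a parameter-free method of this kind with the optimal iteration complexity $O(\sqrt{\kappa_1})$. With a randomized quadrature rule it uses $O(\kappa_1^{2/3})$ gradient evaluations in expectation, whereas universal gradient methods guarantee $O(\kappa_1^2)$.

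**Key words.** Convex programming, first-order method, local Lipschitz constant, level method, oracle complexity.

**1. Introduction.** The complexity bounds of first-order methods are usually stated in terms of the largest curvature of the objective. They can be very pessimistic when this curvature occurs only on a small set, as often happens after a nonsmooth function has been smoothed. We study this effect for the composite problem

$$(P)\qquad F^*=\min\{F(x)\equiv f(x)+g(x):x\in\mathbb R^n\},$$

where $f$ and $g$ are convex, $g$ is known, and $f$ is accessed through an oracle that returns $f(x)$ and $\nabla f(x)$.

Suppose that $\nabla f$ has Lipschitz constant $L(f)$ and that the domain of $g$ has diameter $D$. Accelerated methods [12, 2] then find an $\epsilon$-optimal solution in $O(\sqrt{L(f)D^2/\epsilon})$ iterations. Scheinberg, Goldfarb and Bai [15] showed that the step sizes $\mu_i$ of FISTA may increase as well as decrease, with error at most $2\|x^0-x^*\|^2/(\sum_{i\le k}\sqrt{\mu_i})^2$ after $k$ iterations. They express this bound through an average of local Lipschitz constants at the iterates, and they leave a priori estimates of that average for future work. The later directional smoothness bounds of [10] also depend on the trajectory.

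It is natural to hope that a constant which is small on average along *every line* is also small on average along the iterates of a good method. This leads to our question: *can $L(f)$ in the accelerated bound be replaced by the average of the local Lipschitz constant along the worst line segment?*

We are not aware of earlier work on this question. The closest bounds come from Hölder continuity. A bound on the $p$-th power mean $\bar L_p$, defined in Section 2, makes $\nabla f$ Hölder continuous with exponent $1-1/p$. The universal methods of Nesterov [13] and Lan [9] then use $O(\kappa_p^{2p/(4p-3)})$ oracle calls, where $\kappa_p=\bar L_pD^2/\epsilon$. For $p=1$ this is the nonsmooth rate $O(\kappa_1^2)$. Diakonikolas and Guzmán [5] bound the mean oscillation of subgradients in small balls and combine this with randomized smoothing [6]. Averages of local Lipschitz constants also appear in learning theory [1].

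We show that the answer depends on what one iteration may compute.

- If an iteration may average the tangent planes of $f$ along a segment, then $O(\sqrt{\kappa_1})$ iterations suffice (Theorem 3.4).
- With the ordinary oracle, $O(\kappa_1^{2/3})$ calls suffice in expectation (Theorem 3.6). This improves the Hölder exponent for all $p<3$.
- With the ordinary oracle, no method attains $O(\sqrt{\kappa_p})$ for any finite $p$ (Theorem 4.5).

Section 2 contains definitions and an example. Section 3 presents the method, and Section 3.1 its implementation by quadrature. Section 4 proves the lower bound, and Section 5 says what remains open.

**2. Preliminary results.** We work under the following assumption.

ASSUMPTION 2.1. *The function $g$ is closed and convex, and its domain $X$ is compact with diameter $D>0$. The function $f:\mathbb R^n\to\mathbb R$ is convex and has a locally Lipschitz gradient.*

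Norms without a subscript are Euclidean, and $C$ denotes absolute constants whose values may change. The tangent plane of $f$ at $x$ is $t_x(z)=f(x)+\langle\nabla f(x),z-x\rangle$.

**2.1. Average Lipschitz constants.**

DEFINITION 2.2. *The local Lipschitz constant $L(x)$ is the infimum of the Lipschitz constants of $\nabla f$ on balls centered at $x$. For $p>0$ let*

$$\bar L_p=\sup_{u,v\in X}\Big(\frac1D\int_{[u,v]}L^p\Big)^{1/p},$$

*where the integral is with respect to arc length. We write $\bar L=\bar L_1$.*

The function $L(\cdot)$ is upper semicontinuous, hence measurable. The constant $\bar L_p$ is nondecreasing in $p$ and never exceeds $L(f)$. The average in [15] is taken over square roots, which corresponds to $p=1/2$. By monotonicity, our lower bound for $p=1$ covers that case.

LEMMA 2.3. *Let $\varphi(s)=f(u+sd)$ and $\psi(s)=\nabla f(u+sd)$. For almost every $s$,*

$$\|\psi'(s)\|\le L(u+sd)\|d\|,\qquad \|\psi'(s)\|^2\le L(u+sd)\,\varphi''(s). \tag{2.1}$$

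*Consequently, for all $u,v\in X$,*

$$\|\nabla f(v)-\nabla f(u)\|\le\bar LD,\qquad f(v)-t_u(v)\le\bar LD\|v-u\|. \tag{2.2}$$

*Proof.* The first inequality in (2.1) follows from the definition, and (2.2) follows from it by integration.

For the second, let $x=u+sd$ and $L'>L(x)$. Take $x',x''$ close to $x$ and put $e=\nabla f(x'')-\nabla f(x')$. Near $x$ we have $t_{x'}\le f\le t_{x''}+\frac{L'}2\|\cdot-x''\|^2$. Evaluating this at $x''-e/L'$ gives $f(x'')-t_{x'}(x'')\ge\|e\|^2/(2L')$. Adding the same inequality with $x'$ and $x''$ exchanged gives $\|e\|^2\le L'\langle e,x''-x'\rangle$. Now pass to the limit along the line and let $L'\downarrow L(x)$. □

EXAMPLE 2.4. *Let $f(x)=H_\nu(\|Ax-b\|)$ be the Huber approximation of $\|Ax-b\|$, as in [15, Example 2.7]. Then $L(x)\le\|A\|^2/\max\{\nu,\|Ax-b\|\}$. Suppose that $\|Ad\|\ge\sigma\|d\|$ for all $d$, with $\sigma D\ge2\nu$. On any line, at distance $s$ from the point of least residual, we have $\|Ax-b\|\ge\sigma s$. Hence*

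$$\bar LD\le\frac{2\|A\|^2}{\sigma}\Big(1+\ln\frac{\sigma D}{2\nu}\Big),$$

*whereas $L(f)$ can equal $\|A\|^2/\nu$. Since $\bar L$ is subadditive in $f$, the dependence on $\nu$ stays logarithmic for sums of such terms, such as smoothed Fermat–Weber objectives.*

**3. A fast method with averaged tangent planes.** Fix a point $a\in X$, which will be the current reference solution. For $y\in X$ write $y_s=a+s(y-a)$ and $\varphi_y(s)=f(y_s)$. Let $w(s)=24(1-s)^2$, a probability density on $[\frac12,1]$. Define

$$T_y=\int_{1/2}^1t_{y_s}\,w(s)\,ds,\qquad \Phi(y)=f(a)+\int_{1/2}^1\frac{f(y_s)-f(a)}{s}\,w(s)\,ds,\qquad\Psi=\Phi+g.$$

The method uses the affine function $T_y$. The function $\Phi$ appears only in the analysis. It is convex, and $\nabla\Phi(y)=\nabla T_y$. Surrogates of this form are used for a different purpose in submodular maximization [18], and gradients at random points of a segment are used in nonconvex optimization [17].

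The next lemma says that $\Psi$ lies below $F$, that a decrease of $\Psi$ yields a decrease of $F$, and that $\Phi$ is smooth away from $a$.

LEMMA 3.1. *Let $x,y\in X$ and $J(y)=\int_{1/2}^1(1-s)^4\varphi_y''(s)\,ds\ge0$.*

*(a) $\Phi(y)+\langle\nabla\Phi(y),z-y\rangle\le T_y(z)\le f(z)$ for all $z$. In particular $\Psi\le F$.*

*(b) $2F(y_{1/2})+2J(y)\le F(a)+\Psi(y)$.*

*(c) If every point of $[y,x]$ is at distance at least $r>0$ from $a$, then*

$$\Phi(x)\le\Phi(y)+\langle\nabla\Phi(y),x-y\rangle+\frac{3\bar LD}{2r}\|x-y\|^2.$$

*Proof.* (a) Convexity gives $T_y\le f$. The first two functions are affine with the same gradient. With $d_s=f(a)-t_{y_s}(a)\ge0$, their values at $z=a$ are $f(a)-\int(d_s/s)w\,ds$ and $f(a)-\int d_sw\,ds$. The claim follows because $s\le1$.

(b) Write $\varphi=\varphi_y$ and $\sigma=2(\varphi(\frac12)-\varphi(0))\le\varphi'(\frac12)$. For $s\in[\frac12,1]$,

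$$\varphi(s)-\varphi(0)-s\sigma=\varphi(s)-\varphi(\tfrac12)-(s-\tfrac12)\sigma\ge\int_{1/2}^s(s-u)\varphi''(u)\,du\ge0.$$

Divide the left side by $s\le1$ and integrate against $w$. Since $\int_u^1(s-u)w(s)\,ds=2(1-u)^4$, we obtain $\Phi(y)\ge2f(y_{1/2})-f(a)+2J(y)$. Now add $g(y)\ge2g(y_{1/2})-g(a)$.

(c) We have $sw(s)\le3$, so every $v\in[y,x]$ satisfies $\int_{1/2}^1sL(v_s)w(s)\,ds\le3\bar LD/r$. By (2.1) and Fubini's theorem, $\nabla\Phi$ is Lipschitz on $[y,x]$ with this constant. □

We use the planes $T_y$ in an accelerated level method, following Lan [9] and Chen, Lan, Ouyang and Zhang [4]. To apply part (c), we keep the iterates away from $a$ by a half-space and restart when their distance from $a$ doubles. A half-space serves a similar purpose for support functions in [14]. Let $H(z)=\{x:\langle z-a,x-z\rangle\ge0\}$.

ALGORITHM 3.2.

*One phase, with input $a\in X$ and $\underline F\le F^*$*

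*Set $\Delta=F(a)-\underline F$ and $\lambda=F(a)-\Delta/2$. Whenever a set to be projected onto is empty, return $(a,\lambda)$. "Test $x$" means: if $F(x_{1/2})\le F(a)-\Delta/8$, return $(x_{1/2},\underline F)$.*

*0. Let $z$ be the projection of $a$ onto $\{t_a+g\le\lambda\}$. Test $z$.*

*1. Begin a stage: $x^0:=z^0:=z$ and $r:=\|z-a\|$.*

*2. for $k=1,2,\ldots$ do*

(1) $\alpha_k:=2/(k+1)$, $\;y^k:=(1-\alpha_k)x^{k-1}+\alpha_kz^{k-1}$, $\;T_k:=T_{y^k}$

(2) *Let $z^k$ be the projection of $a$ onto $\{T_k+g\le\lambda\}\cap H(z^0)\cap H(z^{k-1})$*

(3) *If $\|z^k-a\|>2r$, set $z:=z^k$ and go to Step 1*

(4) $x^k:=(1-\alpha_k)x^{k-1}+\alpha_kz^k$. *Test $x^k$.*

The complete method starts from any $x\in X$. It takes for $a$ a minimizer of $t_x+g$ and for $\underline F$ the minimum value, so that $\Delta\le\bar LD^2$ by (2.2). It then repeats the phase until $\Delta\le\epsilon$. No Lipschitz constant is needed as input.

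The projections require no access to $f$. Each has three constraints, and minimizing its Lagrangian is a prox computation for $g$.

For later use we allow $T_k$ to be any average of tangent planes at points of $[a,y^k]$, and we put

$$\varepsilon_k=T_{y^k}-T_k,\qquad S_k=\sum_{i=1}^k i\,\varepsilon_i(z^i),\qquad\chi=\frac{\bar LDr}{\Delta}.$$

By induction, every set onto which we project contains $\{F\le\lambda\}$. Hence $\underline F$ remains a lower bound, and each phase reduces the gap to at most $\frac78\Delta$.

By Lemma 3.1(b), the test of $x$ succeeds if $\Psi(x)\le\lambda+\Delta/4$. The point in Step 0 satisfies $\Psi(z)\le F(z)\le\lambda+\bar LD\|z-a\|$ by (2.2). So $\chi>1/4$ in the first stage, and hence in every stage. Moreover, $r$ at least doubles from one stage to the next, $r\le D$, and $\Delta>\epsilon$. Summing two geometric series gives, on every run,

$$\sum_{\text{all stages}}\chi^{1/2}\le C\kappa_1^{1/2},\qquad\sum_{\text{all stages}}\chi^{2/3}\le C\kappa_1^{2/3}. \tag{3.1}$$

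LEMMA 3.3. *Suppose that iteration $k$ of a stage reaches (4). Then $\sum_{i\le k}\|z^i-z^{i-1}\|^2\le3r^2$. For $\alpha\in[0,1]$ and $x=(1-\alpha)x^{k-1}+\alpha z^k$,*

$$\Psi(x)-\lambda\le(1-\alpha)(\Psi(x^{k-1})-\lambda)+\alpha\varepsilon_k(z^k)+\frac{3\bar LD}{2r}\|x-y^k\|^2. \tag{3.2}$$

*Furthermore,*

$$\tfrac12k(k+1)(\Psi(x^k)-\lambda)\le S_k+9\chi\Delta. \tag{3.3}$$

*Proof.* Since $z^i\in H(z^{i-1})$, we have $\|z^i-z^{i-1}\|^2\le\|z^i-a\|^2-\|z^{i-1}-a\|^2$. Summing gives the first claim.

All points involved lie in $X\cap H(z^0)$, a convex set at distance $r$ from $a$. Thus Lemma 3.1(c) applies to $y^k$ and $x$. The convex function $\Phi(y^k)+\langle\nabla\Phi(y^k),\cdot-y^k\rangle+g$ is at most $\Psi(x^{k-1})$ at $x^{k-1}$. By Lemma 3.1(a) it is at most $\lambda+\varepsilon_k(z^k)$ at $z^k$. This proves (3.2).

For $\alpha=\alpha_k$ we have $x-y^k=\alpha_k(z^k-z^{k-1})$. Multiplying (3.2) by $k(k+1)/2$ shows that the left side of (3.3) grows in iteration $k$ by at most $k\varepsilon_k(z^k)+(3\bar LD/r)\|z^k-z^{k-1}\|^2$. Summing gives (3.3). □

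THEOREM 3.4. *Let $\kappa_1=\bar LD^2/\epsilon\ge1$. With $T_k=T_{y^k}$, the method finds an $\epsilon$-optimal solution of (P) in $O(\sqrt{\kappa_1})$ iterations.*

*Proof.* Here $S_k=0$. If iteration $k$ is not the last of its stage, then $\Psi(x^k)-\lambda>\Delta/4$, and (3.3) gives $k^2<72\chi$. Since $\chi>1/4$, a stage has at most $11\sqrt\chi$ iterations. Now apply (3.1). Step 0 is executed only $O(1+\ln\kappa_1)$ times. □

This order is optimal. Deterministic first-order methods need $\Omega(\sqrt{L(f)D^2/\epsilon})$ oracle calls for convex quadratics on a ball of large dimension [11]. For a quadratic, any average of tangent planes along a segment is determined by two calls at its endpoints.

If $f(x)=\phi(Ax)$, then $\nabla T_y=A^\top\int\nabla\phi(Aa+s(Ay-Aa))w(s)\,ds$. The vectors $Ax^k$ and $Ay^k$ can be updated from $Az^k$. So an iteration needs two matrix-vector products, however accurately the integral is computed.

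**3.1. An implementation with gradient evaluations only.** For a general $f$ we replace $T_y$ by a random average of finitely many tangent planes. This average still lies below $f$, so randomness affects only the running time. We combine adaptive bisection [3] with stratified sampling [8].

For an interval $I=[s',s'']$, let $w(I)=\int_Iw$ and $j(I)=\varphi_y'(s'')-\varphi_y'(s')$. Given $\theta>0$, start from $[\frac12,1]$ and repeatedly bisect every interval with $w(I)^2j(I)>\theta$. In each final interval draw $s_I$ independently with density $w/w(I)$, and set

$$\hat T_{y,\theta}=\sum_Iw(I)\,t_{y_{s_I}}.$$

LEMMA 3.5. *Let $y\in X$ with $r\le\|y-a\|\le2r$, let $\|z-a\|\le2r$, and let $\varepsilon=T_y-\hat T_{y,\theta}$. Then*

$$\mathbb E\,\varepsilon=0,\qquad\mathbb E\|\nabla\varepsilon\|^2\le\theta\bar LD/r,\qquad\mathbb E\,\varepsilon(z)^2\le16\,\theta\bar LDr.$$

*The number of oracle calls is at most $C\big[(J(y)/\theta)^{1/3}+\ln(2+\bar LDr/\theta)\big]$.*

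*Proof.* The estimate is unbiased by construction. Let $\psi(s)=\nabla f(y_s)$ and $\Lambda_I=\int_IL(y_s)\,ds$, so that $\sum_I\Lambda_I\le\bar LD/r$. By (2.1) and the Cauchy–Schwarz inequality, $(\int_I\|\psi'\|)^2\le\Lambda_Ij(I)$. This bounds the variance of $\psi(s_I)$, and so

$$\mathbb E\|\nabla\varepsilon\|^2\le\sum_Iw(I)^2j(I)\Lambda_I\le\theta\bar LD/r.$$

The bound for $\varepsilon(z)$ follows in the same way, because $|\frac{d}{ds}t_{y_s}(z)|=|\langle\psi'(s),z-y_s\rangle|\le4r\|\psi'(s)\|$.

It remains to count bisections. Let $I$ be a dyadic interval of length $h$ that does not contain $1$. Then $1-s$ varies by at most a factor of two on $I$, so

$$w(I)^2j(I)\le96^2h^2\int_I(1-s)^4\varphi_y''(s)\,ds.$$

Hence at most $\min\{1/h,\,96^2h^2J(y)/\theta\}$ such intervals are bisected. The sum over dyadic $h$ is at most $C(J(y)/\theta)^{1/3}$. The interval containing $1$ has $w(I)=8h^3$ and, by (2.2), $j(I)\le2\bar LDr$. It is bisected for at most $C\ln(2+\bar LDr/\theta)$ values of $h$. □

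THEOREM 3.6. *Let $\kappa_1\ge1$. With $T_k=\hat T_{y^k,\Delta/k}$, the method terminates almost surely with an $\epsilon$-optimal solution. The expected number of oracle calls is $O(\kappa_1^{2/3})$.*

*Proof.* By (3.1), it suffices to show that a stage costs at most $C\chi^{2/3}$ calls in expectation, given the history before it. Let $k^*$ be the number of iterations begun in the stage. Set $W_0=0$ and

$$W_k=\Big|\sum_{i\le\min(k,k^*)}i\,\varepsilon_i(z^{i-1})\Big|+\sqrt3\,r\Big(\sum_{i\le\min(k,k^*)}i^2\|\nabla\varepsilon_i\|^2\Big)^{1/2}.$$

The event $\{k^*\ge i\}$ and the points $y^i,z^{i-1}$ are determined before the $i$-th sample is drawn. So the first sum is a martingale, and Lemma 3.5 gives

$$\mathbb EW_k^2\le38\,\chi\Delta^2k^2. \tag{3.4}$$

Consider the event $\{k^*>k\}$. By Lemma 3.3 and the Cauchy–Schwarz inequality, $|S_i|\le W_i$ for all $i\le k$. The test of $x^k$ has failed, so (3.3) gives

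$$k^2\Delta/8\le W_k+9\chi\Delta. \tag{3.5}$$

For $k^2\ge144\chi$ this forces $W_k\ge k^2\Delta/16$. By (3.4),

$$\mathbb P(k^*>k)\le P_k:=\min\{1,C\chi/k^2\}.$$

Next we bound the cost of iteration $k+1$ on the same event. We have $y^{k+1}=(1-\alpha)x^{k-1}+\alpha z^k$ with $\alpha=1-(1-\alpha_k)(1-\alpha_{k+1})\le4/k$, and $\alpha=1$ if $k=1$. Also

$$\|y^{k+1}-y^k\|\le4r(\alpha_k+\alpha_{k+1}),\qquad k|\varepsilon_k(z^k)|\le W_k+W_{k-1}.$$

Thus (3.2) and (3.3) give $\Psi(y^{k+1})-\lambda\le C(W_k+W_{k-1}+\chi\Delta)/k^2$. Lemma 3.1(b) and $F\ge\underline F$ give $2J(y)\le\Psi(y)-\lambda+\frac32\Delta$. Using (3.5) to absorb the last term, we obtain

$$\frac{J(y^{k+1})}{\Delta/(k+1)}\le C\Big(Y_k+\frac\chi k\Big),\qquad Y_k=\frac{W_k+W_{k-1}}{k\Delta},\qquad\mathbb EY_k^2\le C\chi.$$

By Hölder's inequality, $\mathbb E[Y_k^{1/3}\mathbf 1_{k^*>k}]\le C\chi^{1/6}P_k^{5/6}$. By Lemma 3.5, the iterations after the first therefore have expected cost at most

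$$C\sum_{k\ge1}\Big[\chi^{1/6}P_k^{5/6}+P_k\big((\chi/k)^{1/3}+\ln(2+\chi k)\big)\Big]\le C\chi^{2/3}.$$

Finally, $y^1=z^0$ satisfies $T+g\le\lambda$ for an average $T$ of tangent planes taken within distance $r$ of $a$. By (2.2), $\Psi(y^1)\le F(y^1)\le\lambda+2\chi\Delta$. Hence $J(y^1)\le C\chi\Delta$, and the first iteration costs at most $C\chi^{1/3}$ calls. □

**4. A lower bound for gradient methods.** We now show that some loss relative to Theorem 3.4 is unavoidable. As in [7], the hard function is a smoothed maximum of pieces that involve orthogonal directions. As in [16], the directions are random and are arranged in several chains.

Our chains, which we call columns, also have different curvatures. The maximum is sharp only where two undiscovered pieces from different columns compete. This happens near spheres, and a line cannot stay near a sphere for long.

Fix $p\ge1$ and an integer $M\ge4$. Let

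$$K=\lceil M^{2p+3/2}\rceil,\quad N=MK,\quad\delta=1/K,\quad\eta=1/N,\quad G=8\sqrt N,\quad m=\lceil\ln N\rceil.$$

An index $k=(i,j)$ has a row $0\le i<K$ and a column $0\le j<M$. Its *tail* is $\{(i',j):i\le i'<K\}$. For offsets $\gamma_j\in[0,\delta)$, put

$$b_k(q)=jq/M-i\delta-\gamma_j.$$

LEMMA 4.1. *The offsets can be chosen so that, for every $q$, any interval of length $3\eta$ contains $b_k(q)$ for at most $Q=\lceil40\ln M\rceil$ indices $k$.*

*Proof.* Choose the offsets independently and uniformly. Since $3\eta<\delta$, column $j$ contributes at most one index to $[c,c+3\eta]$. It does so only if $jq/M-\gamma_j-c\in[0,3\eta]$ modulo $\delta$.

This condition has period $M\delta$ in $q$ and period $\delta$ in $c$. Rounding $q$ and $c$ to multiples of $\eta$ leaves $M^3$ cases. In each case $\gamma_j$ must lie in a fixed arc of length $5\eta$, which has probability at most $5/M$. So the probability of failure is at most $M^3(5e/Q)^Q<1$. □

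Fix such offsets. Let $u_k\in\mathbb R^n$ be orthonormal vectors, and define $\xi_k(x)=G\langle u_k,x\rangle$. The pieces and their smoothing widths are

$$v_k(x)=\xi_k(x)+b_k(\|x\|^2),\qquad\rho_k(x)=\eta+\max_\zeta\Big\{\langle\zeta,\xi(x)\rangle-\eta\|\zeta\|_1-\frac\delta2\|\zeta\|^2\Big\},$$

where $\zeta$ is supported on the tail of $k$ and $\|\zeta\|_1\le\frac12$. The widths have three properties.

- (i) $\rho_k$ is convex and $\eta\le\rho_k\le\eta+\frac12\|\xi\|_\infty$. Its gradient has norm at most $G/2$ and is $G^2/\delta$-Lipschitz.
- (ii) Indices $l$ with $|\xi_l(x)|\le\eta$ can be deleted from the tail without changing $\rho_k(x)$.
- (iii) If $\rho_k(x)\le\tau\le\delta/8$, then $|\xi_l(x)|\le2\sqrt{\tau\delta}$ for all $l$ in the tail of $k$.

Property (i) is standard for the maximum of a $\delta$-strongly concave function of $\zeta$. Property (ii) follows by setting $\zeta_l=0$. For (iii), suppose that $d=|\xi_l|-\eta>0$, and let $\zeta$ have the single nonzero entry $\zeta_l=\operatorname{sign}(\xi_l)\min\{d/\delta,\frac12\}$. If $d\ge\delta/2$, this gives $\rho_k>\delta/8$, which is excluded. Otherwise it gives $d^2\le2\tau\delta$, so $|\xi_l|\le\tau+\sqrt{2\tau\delta}\le2\sqrt{\tau\delta}$.

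To make distant queries uninformative, we add an index $0$ with $v_0(x)=2G(\|x\|^2-2)$ and $\rho_0=1$. Define

$$f(x)=\max_{\pi\ge0,\ \sum\pi_k=1}\ \sum_k\big[\pi_kv_k(x)+\beta(\pi_k)\rho_k(x)\big],\qquad\beta(t)=t-\frac m{m+1}t^{1+1/m}. \tag{4.1}$$

Since $0\le\beta(t)\le t$ on $[0,1]$, the function $f$ is convex and

$$\max_kv_k\le f\le\max_k(v_k+\rho_k). \tag{4.2}$$

The maximizer in (4.1) is unique. It is given by

$$\pi_k=\Big(1-\frac{\ell-v_k}{\rho_k}\Big)_+^m,$$

where $\ell=\ell(x)$ is determined by $\sum_k\pi_k=1$. By the implicit function theorem, $\ell$ and $\pi$ are continuously differentiable. Hence $\nabla f=\sum_k[\pi_k\nabla v_k+\beta(\pi_k)\nabla\rho_k]$ is locally Lipschitz.

Call $k$ *active* if $\pi_k>0$. Every $\pi_l\le1$, so $\ell\ge\max_lv_l$. Therefore

$$k\text{ active}\quad\Longrightarrow\quad v_k+\rho_k>\max_lv_l. \tag{4.3}$$

For $\|x\|\le1$ and $k\ne0$ we have $v_0+1<-G-1\le v_k$, so the index $0$ is inactive. For $\|x\|\ge2$ and $k\ne0$ we have $v_k+\rho_k\le\frac32G\|x\|+\|x\|^2+1<G\|x\|^2\le v_0$, so only the index $0$ is active.

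Let $g$ be the indicator function of the unit ball $X$. Let $\omega(x)$ be the second smallest width among the active indices, with $\omega(x)=\infty$ if only one index is active.

LEMMA 4.2. *For $x\in X$ we have $L(x)\le CN\big(K+m/\omega(x)\big)$.*

*Proof.* In the formula for $\nabla f$, the variation of $\nabla v_k$ and $\nabla\rho_k$ contributes at most $2+G^2/\delta$ to $L(x)$. The variation of the weights contributes at most $\|B\|$, where

$$B=\sum_{k\text{ active}}a_k\nabla\pi_k^\top,\qquad a_k=\nabla v_k+\beta'(\pi_k)\nabla\rho_k,\qquad\|a_k\|\le2G.$$

Differentiating the formula for $\pi_k$ gives $\nabla\pi_k=c_k(a_k-\nabla\ell)$, where $c_k=m\pi_k^{1-1/m}/\rho_k$. Since $\sum_k\nabla\pi_k=0$, the vector $\nabla\ell$ is the mean of the $a_k$ with weights $c_k$. Hence $B=\sum_kc_k(a_k-\nabla\ell)(a_k-\nabla\ell)^\top$.

Let $k_1$ be an active index of smallest width. The weighted mean minimizes the weighted sum of squared distances, so

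$$\|B\|\le\sum_{k\ne k_1}c_k\|a_k-a_{k_1}\|^2\le\frac{16G^2m}{\omega(x)}\sum_k\pi_k^{1-1/m}.$$

The last sum is at most $N^{1/m}\le e$. □

LEMMA 4.3. *We have $\bar L_p\le C_pNK\ln^{5/2}N$, where $C_p$ depends only on $p$.*

*Proof.* Parametrize a chord of $X$ by arc length so that $\|x(s)\|^2=q_0+s^2$. Fix $\tau\in[\eta,\delta/1024]$ and put $h=2\sqrt{\tau\delta}$, so that $\tau\le h\le\delta/16$. We first bound the measure of $E_\tau=\{s:\omega(x(s))\le\tau\}$.

Call an index *exposed* at $s$ if it is active and its width is at most $\tau$. If $(i,j)$ is exposed, then (iii) and (4.3) give

$$|\xi_{(i',j)}|\le h\quad\text{for }i'\ge i,\qquad\xi_{(i',j)}<-\delta+2h\quad\text{for }i'<i. \tag{4.4}$$

In particular, at most one index in each column is exposed at a given $s$.

Fix a column $j$, and let $i_1>i_2>\cdots$ be its rows that are exposed somewhere on the chord. Let $A_\mu$ be the set of $s$ at which one of the rows $i_\mu,i_{\mu+1},\ldots$ is exposed. Suppose that $A_{\mu+1}$ is nonempty. By (4.4), the affine function $s\mapsto\xi_{(i_{\mu+1},j)}(x(s))$ has modulus at most $h$ on $A_{\mu+1}$. It is below $-\delta+2h$ at some point of $A_\mu\supset A_{\mu+1}$. Hence

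$$\operatorname{diam}A_{\mu+1}\le\frac{2h}{\delta-3h}\operatorname{diam}A_\mu\le\frac2{13}\operatorname{diam}A_\mu.$$

It follows that $A_{m+1}$ has diameter at most $2/N$. We discard this set for every column, which removes measure at most $2\delta$. On the rest of the chord, all exposed indices belong to a fixed collection with at most $m$ members in each column.

At a remaining point of $E_\tau$, two indices $k,l$ of this collection are exposed, and they lie in columns $j\ne j'$. By (4.3), $|v_k-v_l|\le\tau$. By (4.4), $|b_k(q)-b_l(q)|\le3h$ for $q=q_0+s^2$. This confines $q$ to an interval of length $6hM/|j-j'|$. Summed over all pairs, these intervals have length at most $6m^2hM^2(1+\ln M)$.

The preimage under $s\mapsto q_0+s^2$ of a set of measure $V$ has measure at most $2\sqrt V$. Since $\delta\le M(\tau\delta)^{1/4}$, we conclude that

$$|E_\tau|\le CM(\tau\delta)^{1/4}\ln^{3/2}N.$$

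We always have $\omega\ge\eta$. Summing over dyadic values of $\tau$ gives

$$\int\omega(x(s))^{-p}\,ds\le C_p\big[\delta^{-p}+\eta^{-p}M(\eta\delta)^{1/4}\ln^{3/2}N\big].$$

By the choice of $K$, we have $\eta^{-p}M(\eta\delta)^{1/4}=K^pM^{p+3/4}K^{-1/2}\le K^p$. The claim now follows from Lemma 4.2. □

It remains to show that a query discovers at most $Q$ directions. Call a set $S$ of nonzero indices *closed* if it contains the tails of its members. Let $f_S$ be the function (4.1) with the indices of $S$ deleted from the sum and from all tails. It does not depend on the vectors $u_k$ with $k\in S$. For a nonempty closed $S$, let

$$S[x]=\{k\in S:\ b_k(\|x\|^2)<\max_{l\in S}b_l(\|x\|^2)-3\eta\}.$$

Passing from $S$ to $S[x]$ can remove only the first remaining row of each column, so $S[x]$ is closed. By Lemma 4.1, it removes at most $Q$ indices.

LEMMA 4.4. *Let $S$ be nonempty and closed. Suppose that $\|x\|\ge2$, or that $|\xi_k(x)|<\eta$ for all $k\in S$. Then $f=f_{S[x]}$ in a neighborhood of $x$.*

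*Proof.* In the first case, only the index $0$ is active near $x$, for either function. In the second case, (ii) shows that near $x$ we have $\rho_k=\eta$ for $k\in S$, and that deleting $S[x]$ from the tails changes no width. For $k\in S[x]$,

$$v_k+\rho_k<b_k+2\eta<\max_{l\in S}b_l-\eta<\max_{l\in S}v_l$$

near $x$. By (4.3), these indices are inactive. □

THEOREM 4.5. *For every $p\in[1,\infty)$ there is $c_p>0$ such that the following holds for all sufficiently large $\kappa$. There is a distribution over problems (P) on a Euclidean unit ball, each satisfying Assumption 2.1 and $\bar L_pD^2\le\kappa$, on which every randomized method that makes at most*

$$c_p\,\kappa^{\frac12+\frac1{8p+8}}\big/\ln^3\kappa$$

*oracle calls, at arbitrary points of $\mathbb R^n$, returns a point with $F(x)-F^*>1$ with probability at least $1/2$.*

Scaling gives the same statement for any $D$ and $\epsilon$, with $\kappa$ a bound on $\kappa_p$.

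*Proof.* Let $n=513N^5$, and let $(u_k)$ be a uniformly random orthonormal frame. Consider a method that makes $T<N/Q$ calls.

We first run it against a simulated oracle. Let $U_0$ be the set of all nonzero indices. At the query $x_t$, set $U_t=U_{t-1}[x_t]$ and answer according to $f_{U_t}$. Denote the output by $x_{T+1}$. Since $TQ<N$, the set $U_T$ is nonempty.

Regard $u_k$ as revealed when $k$ is removed. The point $x_t$, and hence the set $U_t$, is determined by the random seed and the vectors revealed earlier. By induction, given these data, the unrevealed vectors form a uniformly random frame in the orthogonal complement of the revealed ones. So if $\|x_t\|<2$ and $k\in U_{t-1}$, then $\xi_k(x_t)^2$ has conditional mean at most $4G^2/(n-N)$.

By Markov's inequality and a union bound over $t\le T+1$ and $k$, the probability that any such $|\xi_k(x_t)|$ reaches $\eta$ is at most $256N^5/(n-N)\le1/2$. Outside this event, Lemma 4.4 shows that the simulated run coincides with the true run. In that case the output is either infeasible or satisfies, for any $k\in U_T$,

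$$f(x_{T+1})\ge v_k(x_{T+1})>-1-\eta.$$

On the other hand, the unit vector $-N^{-1/2}\sum_ku_k$ has $\xi_k=-8$, $b_k\le1$ and $\rho_k\le4+\eta$ for all $k\ne0$. By (4.2), $F^*\le-3+\eta$. The error therefore exceeds $1$.

By Lemma 4.3, $\bar L_pD^2\le C_pM^{4p+4}\ln^{5/2}M$, after enlarging $C_p$. Take the largest $M$ for which this bound is at most $\kappa$. We have $N\ge M^{2p+5/2}$, $Q\le C\ln\kappa$, and

$$\frac{2p+5/2}{4p+4}=\frac12+\frac1{8p+8}.$$

Hence $N/Q$ exceeds the stated number of calls if $c_p$ is small enough. □

The theorem applies to the backtracking FISTA of [15] with any rule for its trial step sizes, when the calls made during backtracking are counted.

**5. Conclusion.** We asked whether the Lipschitz constant in the accelerated bound can be replaced by its average along line segments. For methods that evaluate gradients it cannot, whichever finite power mean is used. For methods that average tangent planes along a segment it can, and the arithmetic mean is enough. On this class, averaging along a segment is therefore a polynomially stronger operation than evaluating a gradient, although the two are equally strong for quadratics.

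We have not determined the exact exponent for the ordinary oracle. For $p=1$ it lies between $9/16$ and $2/3$. For general $p$, Theorem 4.5 and the Hölder bound of [13] place its excess over $1/2$ between $1/(8p+8)$ and $3/(8p-6)$, so the order $1/p$ is sharp. We have not tested the method numerically.
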